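# LIMIT THEOREMS FOR EMPIRICAL PROCESSES INDEXED BY THE TRANSLATES OF A CONVEX BODY

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $\mu_n$ be the empirical measure of $n$ independent observations with law $\mu$ on $\mathbf R^k$, $k\ge2$, and consider the empirical process $\beta_n=n^{1/2}(\mu_n-\mu)$ indexed by the translates of a convex body $C$. For $k\geq3$ these need not form a Vapnik-Chervonenkis class, and the usual argument for finite-dimensional parametrizations requires the boundary layers of all translates to have small mass.

We show that the translates of every convex body form a $\mu$-Donsker class as soon as balls of radius $r$ have mass $O(r^{k-1})$, uniformly in the centre. Thus $\mu$ may even be concentrated on the boundary of $C$ (Section 3). The proof rests on a new entropy bound for convexly parametrized classes (Section 2). We also determine all laws $\mu$ for which the translates of every convex body form a Glivenko-Cantelli class (Section 4).

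For $k\ge3$ the growth condition is sharp: after multiplying $r^{k-1}$ by any factor tending to infinity as $r\to0$, even the Glivenko-Cantelli property may fail. In these dimensions we also find the exact condition on the distribution function of a Lebesgue density which guarantees the Donsker property for all convex bodies (Section 5).

## 1. Introduction and preliminaries

Let $\xi_1,\xi_2,\ldots$ be independent with law $\mu$ on the Borel sets of a separable metric space $X$. Write $\mu_n$ for the empirical measure of $\xi_1,\ldots,\xi_n$ and put $\beta_n:=n^{1/2}(\mu_n-\mu)$. A class $\mathscr C$ of Borel sets is a *$\mu$-Glivenko-Cantelli class* if

$$\|\mu_n-\mu\|_{\mathscr C}:=\sup_{C\in\mathscr C}|\mu_n(C)-\mu(C)|\to0\quad\text{almost surely}.$$

It is a *$\mu$-Donsker class* if $\beta_n$ converges in law in $\ell^\infty(\mathscr C)$ to a tight centred Gaussian process $G_\mu$ with covariance $\mu(C\cap C')-\mu(C)\mu(C')$. Outer probabilities are used where necessary, as in [15].

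Put $d_\mu(C,C'):=\mu(C\triangle C')$. Let $N_I(\varepsilon,\mathscr C,\mu)$ be the least number of pairs of Borel sets $\underline A\subset\overline A$ with $\mu(\overline A\setminus\underline A)<\varepsilon$ (*brackets*) such that each $C\in\mathscr C$ satisfies $\underline A\subset C\subset\overline A$ for one of the pairs. We use the following known facts ([3], Theorem 5.1; [15], Theorems 2.4.1 and 2.5.6).

(1.1) *If $N_I(\varepsilon,\mathscr C,\mu)<\infty$ for every $\varepsilon>0$, then $\mathscr C$ is a $\mu$-Glivenko-Cantelli class. It is a $\mu$-Donsker class if*

$$(\mathrm E_1)\qquad\int_0^1\big(\log N_I(x^2,\mathscr C,\mu)\big)^{1/2}dx<\infty .$$

A Donsker class of sets also satisfies Strassen's law of the iterated logarithm ([9], [4]).

From now on $k\ge2$. A *convex body* is a compact convex subset of $\mathbf R^k$ with non-empty interior; see [14] for standard facts about such sets. We write $B(x,r)$ for a closed ball, $\operatorname{Co}$ for the convex hull and $\lambda_k$ for Lebesgue measure. The classes to be studied are

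$$\mathscr T(C):=\{C+t:t\in\mathbf R^k\}\subset\mathscr H(C):=\{aC+t:0<a\le1,\ t\in\mathbf R^k\}.$$

Gaenssler [7] verified $(\mathrm E_1)$ for classes $\{f_z\ge0\}$, where $f_z$ is Lipschitz in a compact finite-dimensional parameter $z$ and the layers $\{-\varepsilon\le f_z<\varepsilon\}$ have mass $O(\varepsilon)$. His examples were Euclidean balls, orthants and, following Pyke [12], the translates of a convex set, all under a bounded density on a cube. He went on to treat arbitrary laws on $\mathbf R^k$ in the first two examples, but not in the third. Our question is which laws can be allowed there.

In the plane all can, because the homothets of a convex body form a Vapnik-Chervonenkis class (Naszódi and Taschuk [11]). The same authors constructed a body in $\mathbf R^3$ whose translates do not form such a class. By a theorem of Durst and Dudley [5], some restriction on $\mu$ is therefore needed when $k\ge3$. The difficulty appears in recent work on statistical depth, where the Donsker property of the translates is taken as a hypothesis (Molchanov and Nagy [10], Remark 7.4).

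The boundary layer argument extends immediately to laws with $\mu(B(x,r))=O(r^s)$ for some $s>k-1$. It gives nothing once a translate of $\partial C$ has positive mass. Nor can one then simply pass to the class of all convex sets, studied by Ranga Rao [13] and Elker, Pollard and Stute [6], since that class fails the Glivenko-Cantelli theorem already for the uniform law on a sphere.

We replace the boundary layer by a much smaller set: the part of the convex hull of several nearby translates which none of them covers. This leads to the central limit theorem (3.2), which includes the case $s=k-1$. The uniform law of large numbers is characterized in Theorem (4.1), and Theorems (5.1) and (5.2) are the sharpness results.

## 2. Classes of sets allowing a convex parametrization

Call a family $(C_z)_{z\in\mathbf R^l}$ of subsets of $X$ *convexly parametrized* if $\{(x,z):x\in C_z\}$ is closed and every set

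$$Z_x:=\{z:x\in C_z\},\qquad x\in X,$$

is convex. Then $\bigcup_{z\in P}C_z$ is closed for compact $P$. The *defect* of a finite set $V\subset\mathbf R^l$ is

$$D(V):=\bigcup_{z\in\operatorname{Co}V}C_z\ \setminus\ \bigcup_{z\in V}C_z .$$

Carathéodory's theorem gives

$$(2.1)\qquad D(V)\subset\bigcup\{D(V'):V'\subset V,\ \operatorname{card}V'\le l+1\}.$$

Put

$$\omega(r):=\sup\{\mu(D(V)):V\subset[-1,2]^l,\ \operatorname{card}V\le l+1,\ \operatorname{diam}V\le r\}.$$

(2.2) THEOREM. *For each $l$ there is a constant $a$ with the following property. Let $(C_z)$ be convexly parametrized and $\mathscr C:=\{C_z:z\in[0,1]^l\}$. If $0<\varepsilon\le1/2$, $0<r\le1$ and $\omega(r)\le\varepsilon/a$, then*

$$N_I(\varepsilon,\mathscr C,\mu)\le r^{-l}\varepsilon^{-a}.$$

No continuity of $z\mapsto C_z$ with respect to $d_\mu$ is assumed. We need two lemmas, in which $(C_z)$ is convexly parametrized and $\nu$ is any law on $X$. The first adapts Dudley's sampling argument for Vapnik-Chervonenkis classes [3].

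(2.3) LEMMA. *There are $M\in\mathbf N$ and $\delta\in(0,1/4]$, depending only on $l$, such that the following holds with $\eta:=1/(8l)$. If $T\subset\mathbf R^l$ has $M$ points and $\nu(D(V))\le\delta$ for all $V\subset T$ with at most $l+1$ points, then $d_\nu(C_z,C_{z'})<\eta$ for two different $z,z'\in T$.*

Proof. Choose $M$ so large that $M>(n+1)^l$ for $n:=\lceil\eta^{-1}\log(2M^2)\rceil$. Put $\delta:=2^{-M}/(4n)$. Let $N$ be the union of the defects in the statement, so that $\nu(N)\le1/(4n)$.

If $x\notin N$, then $\operatorname{Co}(T\setminus Z_x)$ misses $Z_x$ by (2.1), whereas $\operatorname{Co}(T\cap Z_x)\subset Z_x$. Hence a hyperplane strictly separates $T\cap Z_x$ from $T\setminus Z_x$, unless one of them is empty.

Suppose that all the distances are at least $\eta$, and draw $n$ independent points with law $\nu$. They meet $N$ with probability at most $1/4$. They miss one of the sets $C_z\triangle C_{z'}$, $z\ne z'$, with probability at most $M^2e^{-\eta n}/2\le1/4$. For a sample doing neither, the points of $T$ lie in different cells of an arrangement of at most $n$ hyperplanes. There are at most $(n+1)^l<M$ cells, a contradiction. $\square$

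For a simplex $P\subset\mathbf R^l$ of any dimension put

$$\Delta(P):=\bigcup_{z\in P}C_z\setminus\bigcap_{z\in P}C_z .$$

By convexity of the $Z_x$, the intersection may be taken over the vertex set $V$ alone. Thus, for any $v_0\in V$,

$$(2.4)\qquad\Delta(P)\subset D(V)\cup\bigcup_{v\in V}(C_v\triangle C_{v_0}).$$

(2.5) LEMMA. *Let $P$ be a simplex on which $z\mapsto C_z$ is $d_\nu$-continuous. Suppose that $\nu(D(V))\le\delta$ for all $V\subset P$ with at most $l+1$ points. Then $P$ is the union of at most $A=A(l)$ simplices $P'$ with $\nu(\Delta(P'))\le1/2$.*

Proof. Write $d(z,z'):=d_\nu(C_z,C_{z'})$. In each non-empty face $F$ of $P$, including $P$, choose a maximal set $T_F$ with mutual $d$-distances at least $\eta$. By (2.3) it has fewer than $M$ points.

Let $b_F(z)$ be the product of the barycentric coordinates of $z$ belonging to the vertices of $F$. The weights

$$w_{F,v}(z):=b_F(z)\,(\eta-d(z,v))^+,\qquad v\in T_F,$$

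are continuous on $P$. Their sum is positive, as one sees by taking the face which contains $z$ in its relative interior. Hence

$$\psi(z):=\sum_{F,v}w_{F,v}(z)\,v\Big/\sum_{F,v}w_{F,v}(z)$$

is a continuous map of $P$ into itself. If $z$ belongs to a face $F'$, then $b_F(z)>0$ only for $F\subset F'$. So $\psi$ maps every face into itself. By a standard consequence of Brouwer's fixed point theorem, $\psi$ is onto.

By Carathéodory's theorem, $\psi(z)$ lies in a simplex $P'$ whose vertices $v$ belong to $\bigcup_FT_F$ and satisfy $d(z,v)<\eta$. From (2.4) we get $\nu(\Delta(P'))\le\delta+2l\eta\le1/2$. These simplices cover $P$, and their number is bounded in terms of $l$. $\square$

Proof of Theorem (2.2). (a) *Iteration.* Suppose first that $z\mapsto C_z$ is $d_\mu$-continuous on a simplex $P$, and that $\mu(D(V))\le\delta\varepsilon/2$ for all $V\subset P$ with at most $l+1$ points. If $\mu(\Delta(P))>\varepsilon/2$, then (2.5) applies to the conditional law $\nu:=\mu(\,\cdot\mid\Delta(P))$. Since $\Delta(P')\subset\Delta(P)$, the resulting simplices satisfy

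$$\mu(\Delta(P'))\le\tfrac12\mu(\Delta(P)).$$

Repeating this step, we cover $P$ by at most $A^{\lceil\log_2(2/\varepsilon)\rceil}$ simplices $P'$ with $\mu(\Delta(P'))\le\varepsilon/2$.

(b) *Smoothing.* In the general case add a parameter $s$ by putting

$$C_{(z,s)}:=\bigcup_{|z'-z|_\infty\le s}C_{z'}=\{x:\operatorname{dist}_\infty(z,Z_x)\le s\}.$$

This family is again convexly parametrized. Let $r':=r/(5\sqrt l)$, and let $V'\subset[0,1]^l\times[0,2r']$ have at most $l+2$ points and diameter at most $r'$. Let $V$ be the set of vertices of the cubes $z+[-s,s]^l$, $(z,s)\in V'$. Then $V\subset[-1,2]^l$ and $\operatorname{diam}V\le r$. Every cube with parameter in $\operatorname{Co}V'$ lies in $\operatorname{Co}V$, so the defect of $V'$ in the new family is contained in $D(V)$. By (2.1) its mass is at most $c_l\,\omega(r)$, with $c_l$ depending only on $l$.

For $0<\gamma\le r'$ consider, on $X\times[0,1]$ with the law $\mu\otimes\lambda_1$, the convexly parametrized family

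$$C^\gamma_{(z,s)}:=\{(x,u):x\in C_{(z,s+\gamma u)}\}.$$

The distance between two of its members is at most $(|z-z'|_\infty+|s-s'|)/\gamma$. By Fubini's theorem, it satisfies the same defect bound for subsets $V'$ of $\Pi:=[0,1]^l\times[0,r']$.

The box $\Pi$ is a union of $O(r^{-l})$ simplices of diameter at most $r'$. If $a=a(l)$ is large enough, we can apply (a), with $l+1$ in place of $l$, to each of them. This covers $\Pi$ by at most $N:=\lfloor r^{-l}\varepsilon^{-a}\rfloor$ simplices whose sets $\Delta$, formed with $C^\gamma$, have mass at most $\varepsilon/2$.

(c) *Passage to the limit.* Assign to each rational point $w\in\Pi$ the number $j_\gamma(w)\le N$ of a simplex containing it. By diagonal selection there is a sequence $\gamma\to0$ along which each $j_\gamma(w)$ is eventually constant, say equal to $j(w)$. For each value $j$ which occurs, put

$$\underline A_j:=\bigcap_{j(w)=j}C_w,\qquad\overline A_j:=\bigcup_{j(w)=j}C_w .$$

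The indicator of $C^\gamma_w$ at $(x,u)$ tends to that of $C_w$ at $x$. Hence, for finitely many $w$ with $j(w)=j$, the union of the $C_w$ minus their intersection has mass at most $\varepsilon/2$. By countability, $\mu(\overline A_j\setminus\underline A_j)\le\varepsilon/2$.

Finally, given $z\in[0,1]^l$, choose rational points $w_m=(z_m,s_m)\in\Pi$ with $|z_m-z|_\infty\le s_m\to0$. Since $Z_x$ is closed, the indicators of $C_{w_m}$ converge pointwise to that of $C_z$. Infinitely many $w_m$ have the same number $j$, and then $\underline A_j\subset C_z\subset\overline A_j$. $\square$

(2.6) Remarks. The theorem applies to $C_z=\{f(\cdot,z)\ge0\}$ if $f$ is continuous and quasi-concave in $z$. The Lipschitz and layer conditions of [7], imposed on $[-1,2]^l$, give $\omega(r)=O(r)$. If $f$ is affine in $z$, then $\omega=0$ for every $\mu$. In that case (2.2) is a weak form of the cutting lemma for hyperplanes (Chazelle and Friedman [2]). Repeated refinement by a bounded number of simplices, as in step (a), is borrowed from that theory; cf. Chazelle [1].

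## 3. The central limit theorem for the homothets of a convex body

Let $\sigma$ be $(k-1)$-dimensional Hausdorff measure, and let

$$h(A):=\inf\Big\{\sum_ir_i^{k-1}:A\subset\bigcup_iB(x_i,r_i)\Big\}$$

be the corresponding content. A boundary layer of a fixed body has content bounded away from zero, however thin it is. Defects behave differently.

(3.1) LEMMA. *Let $C$ be a convex body with $B(0,\varrho)\subset C\subset B(0,R)$, and let $0<r\le1/2$. Suppose that finitely many positive homothets $C_i=a_iC+t_i$ satisfy $(1-r)C\subset C_i\subset(1+r)C$. Then*

$$h\Big(\operatorname{Co}\big(\bigcup_iC_i\big)\setminus\bigcup_iC_i\Big)\le cr,$$

*where $c$ depends only on $k,\varrho,R$.*

Proof. All constants below depend only on $k,\varrho,R$. Put $W:=\operatorname{Co}(\bigcup_iC_i)$ and $U:=\partial W\setminus\bigcup_iC_i$. We first estimate $\sigma(U)$.

At $\sigma$-almost every $x\in\partial C$ there is a unique outer unit normal $n(x)$. For such $x$, let $i$ be the least index maximizing the support function of $C_i$ at $n(x)$, and put $\phi(x):=a_ix+t_i$. Then $\phi(x)\in C_i\cap\partial W$, and $n(x)$ is an outer normal of $W$ there.

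The map $\phi$ is injective. Indeed, if $\phi(x)=\phi(x')$, then $n(x')$ is a normal of $W$, and hence of $C_i$, at $\phi(x)$. It is therefore a normal of $C$ at $x$. So $n(x')=n(x)$, the two indices agree, and $x=x'$.

Comparison of volumes gives $a_i\ge1-r$. Thus the image of $\phi$ has area at least $(1-r)^{k-1}\sigma(\partial C)$. Since $W\subset(1+r)C$ and surface area is monotone on convex bodies,

$$\sigma(U)\le\big((1+r)^{k-1}-(1-r)^{k-1}\big)\sigma(\partial C)\le c_1r .$$

We pass from area to content by a covering argument of the kind used for the boxing inequality [8]. For $p\in U$ put $d(p):=\operatorname{dist}(p,\bigcup_iC_i)>0$. Let $g$ be the minimum of the gauge functions of the $C_i$. It is positively homogeneous and has Lipschitz constant at most $2/\varrho$.

Each $y\in W\setminus\bigcup_iC_i$ has the form $y=sp$ with $p\in\partial W$ and $0<s\le1$. As $sg(p)=g(y)>1$, we have $p\in U$ and

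$$s>1/g(p)\ge\big(1+2d(p)/\varrho\big)^{-1}.$$

It follows that $|y-p|\le\kappa d(p)$ with $\kappa:=3R/\varrho$.

The Vitali covering lemma now gives disjoint balls $B(p_j,\kappa d(p_j))$ whose fivefold enlargements cover $W\setminus\bigcup_iC_i$. The open ball of radius $d(p_j)$ about $p_j$ meets $\partial W$ only in $U$. That intersection has area at least $c_2d(p_j)^{k-1}$, because $d(p_j)\le2R$ and the radial parametrization of $\partial W$ is bi-Lipschitz with constants depending only on $\varrho,R$. Hence

$$\sum_j(5\kappa d(p_j))^{k-1}\le(5\kappa)^{k-1}\sigma(U)/c_2\le cr.\qquad\square$$

For a law $\mu$ on $\mathbf R^k$ put

$$\theta_\mu(r):=\sup\{\mu(A):A\text{ Borel},\ h(A)\le r\}.$$

(3.2) THEOREM. *Let $C\subset\mathbf R^k$ be a convex body. There are constants $b=b(k)$ and $c=c(C)$ such that, for every law $\mu$,*

$$(*)\qquad N_I(\varepsilon,\mathscr H(C),\mu)\le c\,r^{-k-1}\varepsilon^{-b}$$

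*whenever $0<\varepsilon\le1/2$, $0<r\le1$ and $\theta_\mu(r)\le\varepsilon/b$. If*

$$(**)\qquad\int_1^\infty\theta_\mu(e^{-t^2})^{1/2}\,dt<\infty,$$

*then $\mathscr H(C)$ satisfies $(\mathrm E_1)$. In particular, $\mathscr H(C)$ and $\mathscr T(C)$ are then $\mu$-Donsker classes and obey Strassen's law of the iterated logarithm.*

Proof. We may assume $B(0,\varrho)\subset C$. For $z=(t,a)\in\mathbf R^{k+1}$ let $C_z:=aC+t$ if $a\ge0$, and $C_z:=\emptyset$ otherwise. Then $x\in C_z$ means that the gauge of $C$ at $x-t$ is at most $a$. So the parametrization is convex.

Let $V$ be a finite set of parameters with diameter at most $r\le1$. Let $(t_0,a_0)\in V$ have the largest last coordinate, and suppose $a_0\le2$. Put $c_1:=1+1/\varrho$.

If $a_0\ge2c_1r$, the sets $(C_z-t_0)/a_0$, $z\in V$, satisfy the hypothesis of (3.1) with $c_1r/a_0$ in place of $r$. Every $C_z$ with $z\in\operatorname{Co}V$ lies in $\operatorname{Co}(\bigcup_{v\in V}C_v)$. Therefore $h(D(V))=O(a_0^{k-2}r)$. If $a_0<2c_1r$, then $D(V)$ lies in one ball of radius $O(r)$. In both cases

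$$h(D(V))\le c_2r$$

with $c_2=c_2(C)\ge1$.

Divide $\mathbf R^k$ into unit cubes $Q_j$. On each parameter cube $Q_j\times[0,1]$ we have $\omega(r/c_2)\le\theta_\mu(r)$, so (2.2) applies there if $b$ is large enough.

All sets belonging to this cube lie in $Q_j+C$, and $\sum_j\mu(Q_j+C)\le c_3=c_3(C)$. Apply (2.2) to the at most $4c_3/\varepsilon$ cubes with $\mu(Q_j+C)\ge\varepsilon/4$. Collect the other cubes successively into groups whose masses $\mu(Q_j+C)$ have sum in $[\varepsilon/4,\varepsilon/2)$, with possibly one last group of sum at most $\varepsilon/4$. There are at most $4c_3/\varepsilon+1$ groups. Each needs a single bracket, with empty lower set. This proves $(*)$.

Now assume $(**)$. Put $r_j:=\exp(-4^j)$ and $\varepsilon_j:=b\theta_\mu(r_j)+r_j$. By monotonicity, $\sum_j2^j\varepsilon_j^{1/2}<\infty$. By $(*)$, $\log N_I(\varepsilon_j,\mathscr H(C),\mu)=O(4^j)$. The part of the integral in $(\mathrm E_1)$ between $\varepsilon_{j+1}^{1/2}$ and $\varepsilon_j^{1/2}$ is thus $O(2^j\varepsilon_j^{1/2})$, and the integral converges. $\square$

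(3.3) COROLLARY. *Let $C$ be a convex body and $\nu$ a Borel measure on $\mathbf R^k$ with*

$$\nu(B(x,r))\le Mr^{k-1}\qquad(x\in\mathbf R^k,\ 0<r\le1).$$

*Let the law $\mu$ have density $p$ with respect to $\nu$. If*

$$(\mathrm L)\qquad\int_1^\infty\mu(\log p>t^2)^{1/2}\,dt<\infty,$$

*then $\mathscr H(C)$ is a $\mu$-Donsker class. If $p$ is bounded, in particular if $\mu=\nu$, then $N_I(\varepsilon,\mathscr H(C),\mu)=O(\varepsilon^{-b'})$ with $b'$ depending only on $k$.*

Proof. If $h(A)\le r<1$, then $\nu(A)\le Mr$. Hence

$$\theta_\mu(r)\le Mr^{1/2}+\mu(p>r^{-1/2}),$$

and (L) implies $(**)$. For bounded $p$ we have $\theta_\mu(r)=O(r)$, and we use $(*)$ with $r$ a small multiple of $\varepsilon$. $\square$

(3.4) Examples. (a) Taking $\nu=\lambda_k$ covers all densities with $\int p(\log^+p)^{1+\eta}d\lambda_k<\infty$ for some $\eta>0$. No condition on the support or the tails is required.

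(b) One may take for $\nu$ the surface measure of a compact Lipschitz hypersurface, such as a sphere or $\partial C$ itself. In the latter case $t\mapsto C+t$ is discontinuous for $d_\mu$, and the layer condition of [7] fails.

(c) For the laws in (a), and for bounded densities in (b), the closed balls of bounded radius in an arbitrary norm on $\mathbf R^k$ form a Donsker class.

## 4. The Glivenko-Cantelli property of the translates

For a convex body $C$ and a unit vector $u$, define the *rim*

$$R(C,u):=\{x\in C:(x+\mathbf Ru)\cap\operatorname{int}C=\emptyset,\ \ x+su\notin C\text{ for all }s>0\}.$$

It is the upper edge of the shadow boundary of $C$ in direction $u$. It is a Borel set, since the last condition need only be checked for $s=1/m$, $m\in\mathbf N$.

(4.1) THEOREM. *For any law $\mu$ on $\mathbf R^k$ the following are equivalent:*

(i) *$\mathscr T(C)$ is a $\mu$-Glivenko-Cantelli class for every convex body $C$;*

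(ii) *the restriction of $\mu$ to any rim is concentrated on countably many compact convex subsets of that rim;*

(iii) *$N_I(\varepsilon,\mathscr T(C),\mu)<\infty$ for every convex body $C$ and every $\varepsilon>0$.*

*If $\mu$ vanishes on hyperplanes, (ii) says precisely that every rim is a $\mu$-null set.*

Proof. The last assertion holds because a convex subset of $\partial C$ lies in a hyperplane. By (1.1), (iii) implies (i).

*(i) implies (ii).* Suppose that (ii) fails for $R=R(C_0,u)$. Remove from $R$ a countable union of compact convex subsets having the largest possible mass. The remainder contains a compact set $E$ with $\mu(E)>0$, and

$$\mu(E\cap Q)=0\quad\text{for every compact convex }Q\subset R.$$

After restricting $E$ to a small ball in which it has positive mass, we can find a vector $w$ with $E+w\subset\operatorname{int}C_0$. Then $E+\tau w\subset\operatorname{int}C_0$ for $0<\tau\le1$.

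If an interior point of a segment in $C_0$ belongs to $R$, so do both endpoints; this follows directly from the definition. Thus a polytope contained in $C_0$ meets $R$ in a union of its faces. Consequently $\mu(E\cap\operatorname{Co}F)=0$ for each finite $F\subset E$.

List as $E_1,E_2,\ldots$ all non-empty intersections of $E$ with finite unions of closed rational balls for which

$$\mu(E\cap\operatorname{Co}E_j)<\mu(E)/4 .$$

By the preceding observation, every finite subset of $E$ lies in some $E_j$. Choose compact sets $F_j\subset E\setminus\operatorname{Co}E_j$ with $\mu(F_j)>\mu(E)/2$. We construct one convex body $C$ and vectors $v_j$ such that

$$(4.2)\qquad E_j\subset C-v_j,\qquad F_j\cap(C-v_j)=\emptyset\qquad(j\ge1).$$

Let $Y:=C_0+\mathbf Ru$, so that $R\subset\partial Y$. Suppose that we have a convex body $C_{j-1}$ with

$$C_0\subset C_{j-1}\subset Y,\qquad C_{j-1}\cap\partial Y=C_0\cap\partial Y .$$

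For every $s>0$, the set $F_j+su$ misses $\operatorname{Co}(C_{j-1}\cup(E_j+su))$. Otherwise

$$p+su=(1-\alpha)q+\alpha(e+su)$$

with $p\in F_j$, $q\in C_{j-1}$, $e\in\operatorname{Co}E_j$ and $0\le\alpha\le1$. Here $\alpha<1$, since $p\notin\operatorname{Co}E_j$. As $p+su\in\partial Y$, we must have $q\in\partial Y$, and hence $q\in C_0$. But then $p+(1-\alpha)su=(1-\alpha)q+\alpha e\in C_0$, contrary to $p\in R$.

By compactness, the disjointness persists when $su$ is replaced by $v_j:=su+\tau w$ with $\tau>0$ small enough. Put

$$C_j:=\operatorname{Co}(C_{j-1}\cup(E_j+v_j)),\qquad d_j:=\operatorname{dist}(F_j+v_j,C_j)>0 .$$

Since $E_j+v_j\subset\operatorname{int}Y$, the induction hypothesis is preserved. We choose $s$ and $\tau$ so small that $|v_j|\le2^{-j}\min(1,d_1,\ldots,d_{j-1})$.

As $E_j\subset C_0$, we have $C_j\subset C_{j-1}+B(0,|v_j|)$. The closure $C$ of $\bigcup_jC_j$ is therefore a convex body contained in $C_j+B(0,d_j/2)$ for every $j\ge1$. This proves (4.2).

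Let $\mathscr A:=\{C-v_j:j\ge1\}$ and $\mathscr A_E:=\{A\cap E:A\in\mathscr A\}$. Some $E_j$ contains all of the first $n$ observations which fall in $E$. By (4.2),

$$\|\mu_n-\mu\|_{\mathscr A_E}\ge\mu_n(E)-\mu(E)/2 .$$

With independent random signs $\epsilon_i$, put $\mu_n^\circ(A):=n^{-1}\sum_{i\le n}\epsilon_i1_A(\xi_i)$. The symmetrization inequalities ([15], Lemma 2.3.6) give

$$\mu(E)/2\le2\,\mathrm E\|\mu_n^\circ\|_{\mathscr A_E}\le2\,\mathrm E\|\mu_n^\circ\|_{\mathscr A}\le4\,\mathrm E\|\mu_n-\mu\|_{\mathscr A}+2n^{-1/2}.$$

The middle step is Jensen's inequality for the signs of the observations outside $E$. Thus (i) fails.

*(ii) implies (iii).* Removing successively the points, lines, planes, etc. of positive mass, write

$$\mu=\mu'+\sum_F\mu^F .$$

The sum is over countably many proper affine subspaces $F$. Each $\mu^F$ is concentrated on $F$ and vanishes on its proper affine subspaces, and $\mu'$ vanishes on hyperplanes. Finitely many systems of brackets have a common refinement, and the tail of the sum has small mass. It therefore suffices to prove (iii) for each summand.

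Consider $\mu^F$. The case $\dim F=0$ is trivial. Otherwise let $K$ be a convex body relative to $F$, and choose a hyperplane $H\supset F$ with unit normal $u$. Let $K'\subset H$ be the product of $K$ with a centred cube in the directions of $H$ orthogonal to $F$. The rim of $K'+[-1,0]u$ in direction $u$ is the boundary of $K'$ in $H$. Its intersection with $F$ is the boundary $\partial_FK$ of $K$ in $F$. A convex subset of $\partial_FK$ lies in a proper affine subspace of $F$, so (ii) yields $\mu^F(\partial_FK)=0$.

Ranga Rao's argument [13] now applies. Restrict attention to a ball in $F$ carrying almost all the mass. Its non-empty compact convex subsets form a compact space in the Hausdorff metric. Those close to a given one lie between its inner and outer parallel sets, which differ by a set of small $\mu^F$-mass. Hence finitely many brackets suffice for all closed convex sets.

It remains to treat $\mu'$, which by (ii) vanishes on all rims. Fix a convex body $C$. We prove the following assertion by induction on $\dim L$.

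(4.3) *Let $L$ be a linear subspace, $\varepsilon>0$ and $\Lambda\ge1$. Some neighbourhood of $0$ in $L$ is covered by finitely many sets $S$, for each of which there are Borel sets $I,O\subset\partial C$ such that $\mu'(\partial C\setminus(I\cup O))<\varepsilon$ and, for all $w\in S$,*

$$x+\Lambda w\in C\quad(x\in I),\qquad x+w/\Lambda\notin C\quad(x\in O).$$

For $S=\{0\}$ take $I=\partial C$ and $O=\emptyset$. This settles $L=\{0\}$. Otherwise fix a unit vector $u\in L$. Since $R(C,u)$ and $R(C,-u)$ are null sets, we can choose first $\gamma>0$ and then $\gamma'>0$ so small that, outside a set of mass less than $\varepsilon/2$, each $x\in\partial C$ is of one of three types:

$$(+)\ \ B(x+\gamma u,\gamma')\subset C;\qquad(-)\ \ B(x-\gamma u,\gamma')\subset C;\qquad(0)\ \ x\pm\gamma u\in C .$$

Apply the induction hypothesis to $L':=L\cap u^\perp$, with $\varepsilon/2$ and $2\Lambda$, obtaining triples $(S',I',O')$. Consider the vectors

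$$w=s(u+v),\qquad v\in L',\quad|v|<\gamma',\quad0<s<s_0 .$$

Choose $s_0\le\gamma/(2\Lambda)$ so small that $w':=sv$ always lies in one of the sets $S'$. Group the vectors $w$ according to that set.

For $x$ of type $(+)$, convexity gives $x+\Lambda w\in C$. For $x$ of type $(-)$ we have $x-\gamma(u+v)\in\operatorname{int}C$. Then $x+w/\Lambda\notin C$, since $x$ is a boundary point. For $x$ of type $(0)$ use the identities

$$x+\Lambda w=\tfrac12(x+2\Lambda w')+\tfrac12(x+2\Lambda su),$$

$$x+w'/(2\Lambda)=\tfrac12(x+w/\Lambda)+\tfrac12(x-su/\Lambda).$$

The first shows that $x+\Lambda w\in C$ if $x\in I'$. The second shows that $x+w/\Lambda\notin C$ if $x\in O'$.

So let $I$ consist of the points of type $(+)$ and those of type $(0)$ in $I'$. Let $O$ consist of the points of type $(-)$ and those of type $(0)$ in $O'$. This proves the assertion on a truncated open cone about $u$. By compactness of the unit sphere, finitely many such cones cover a punctured neighbourhood of $0$ in $L$, and (4.3) follows.

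Take $L=\mathbf R^k$ and $\Lambda=1$. Choose $\varrho>0$ so small that $B(0,\varrho)$ lies in the neighbourhood given by (4.3) and that $\mu'(0<\operatorname{dist}(\cdot,\partial C)\le\varrho)<\varepsilon$. For $w\in S$ with $|w|\le\varrho$,

$$I\cup\{x\in C:\operatorname{dist}(x,\partial C)>\varrho\}\subset C-w\subset(C+B(0,\varrho))\setminus O .$$

This bracket has mass less than $2\varepsilon$. The argument applies equally to every translate of $C$, so finitely many such brackets cover the translates by any compact set of vectors. All sufficiently distant translates lie in one further set of mass less than $\varepsilon$. This proves (iii). $\square$

(4.4) Remark. A rim lies on the boundary of a convex cylinder and meets each generating line once. By Fubini's theorem it is $\sigma$-null. Hence (4.1) applies to every law which vanishes on $\sigma$-null sets. In the plane a rim consists of two points, so (ii) holds for all laws, in agreement with [11].

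## 5. Sharpness of the conditions

(5.1) THEOREM. *Let $k\ge3$, and let $\ell:(0,1]\to[1,\infty)$ satisfy $\ell(r)\to\infty$ as $r\to0$. There are a compactly supported law $\mu$, a constant $M$ and a convex body $C$ such that*

$$\mu(B(x,r))\le Mr^{k-1}\ell(r)\qquad(x\in\mathbf R^k,\ 0<r\le1),$$

*but $\mathscr T(C)$ is neither a $\mu$-Glivenko-Cantelli class nor a $\mu$-Donsker class.*

Proof. Choose positive integers $n_1<n_2<\ldots$ such that $\ell(r)\ge2^j$ for $r\le2^{-n_j}$. For $x\in[0,1)^{k-2}$ let $y(x)$ be the number whose $j$-th binary digit is the $n_j$-th binary digit of $x_1$. Let $\mu$ be the image of Lebesgue measure under

$$x\mapsto(x,y(x),|x|^2).$$

Let $2^{-m-1}<r\le2^{-m}$ and $J:=\operatorname{card}\{j:n_j\le m\}$. Prescribing a dyadic cube of side $2^{-m}$ for $(x,y(x))$ fixes $m(k-2)+m-J$ different digits of $x$. This event has probability at most $2^{-m(k-1)+J}$. Since $2^J\le\ell(r)$, the growth bound follows.

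Let $E$ be a compact set of positive mass in the image of the above map, and let $u$ be the direction of the $y$-axis. Let $C_0$ be the convex hull of $E$ and a closed ball in $\{(x,y,z):z>|x|^2\}$. By strict convexity of $|x|^2$, the line $p+\mathbf Ru$ through $p\in E$ meets $C_0$ only in $p$. Thus $E\subset R(C_0,u)$.

A convex subset of this rim lies in a hyperplane parallel to $u$. Such a hyperplane is $\mu$-null, since it imposes a non-trivial polynomial equation on $x$. So condition (ii) of (4.1) fails. The proof of that theorem gives a body $C$ for which $\|\mu_n-\mu\|_{\mathscr T(C)}$ does not tend to zero even in probability. $\square$

Two Lebesgue densities $p,q$ are *equimeasurable* if $\lambda_k(p>s)=\lambda_k(q>s)$ for all $s>0$.

(5.2) THEOREM. *Let $k\ge3$ and let $p$ be a probability density on $\mathbf R^k$. The translates of every convex body form a Donsker class for every law with density equimeasurable with $p$ if and only if*

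$$\int_1^\infty\Big(\int_{\{\log p>t^2\}}p\,d\lambda_k\Big)^{1/2}dt<\infty .$$

*In particular, $\int p\log^+p\,d\lambda_k<\infty$ is not sufficient.*

Proof. The integral is the same for equimeasurable densities, so sufficiency follows from (3.3).

For necessity we use a quantitative form of the construction in [11], which exploits the fact that parallel vertical sections of a paraboloid are translates of each other. Write the points of $\mathbf R^k$ as $(x,z)$ with $x\in\mathbf R^{k-1}$. Let $\chi$ be smooth, supported in $(1/2,2)$, with $\chi(1)=1$. Let $\kappa$ be smooth and $1$-periodic, equal to $1$ on $[0,1/12]$ and to $-1$ on $[1/4,1/3]$. Put

$$g(x):=\eta\sum_{i\ge1}32^{-i}\chi(2^ix_1)\,\kappa(4^{i-1}x_2).$$

The series converges uniformly together with its first two derivatives. For small $\eta>0$, the function $|x|^2+g(x)$ is convex and $|g|,|\nabla g|\le1$. Consider the convex body

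$$C:=\{(x,z):|x|^2+g(x)\le z\le4\}.$$

For a finitely supported sequence $e=(e_i)$ of zeros and ones put

$$s_e:=\sum_ie_i4^{-i},\qquad v_e:=\big((0,s_e,0,\ldots,0),s_e^2\big),\qquad q_i:=\big((2^{-i},0,\ldots,0),4^{-i}\big).$$

Modulo $1$, the number $4^{i-1}s_e$ lies in $e_i/4+[0,1/12]$. Hence, at the point $q_i+v_e$,

$$z-|x|^2-g(x)=\eta\,32^{-i}(2e_i-1).$$

The left side has gradient of length at most $4$ for $|x|\le1$. Therefore, for a sufficiently large constant $c_0$, the balls $B_i:=B(q_i,\exp(-c_0i))$ are disjoint and

$$(5.3)\qquad B_i\subset C-v_e\ \text{ if }e_i=1,\qquad B_i\cap(C-v_e)=\emptyset\ \text{ if }e_i=0 .$$

Choose $c_1$ with $\lambda_k(B_i)\ge\exp(-c_1i)$ for all $i$, and a positive integer $j_0$ with $4^{j_0}\ge2c_1$.

Suppose that the integral in the theorem diverges. Put

$$S_j:=\{4^j<\log p\le4^{j+1}\},\qquad\tau_j:=\int_{S_j}p\,d\lambda_k .$$

The integral is at most

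$$\sum_{j\ge0}2^j\Big(\sum_{i\ge j}\tau_i\Big)^{1/2}\le2\sum_{i\ge0}2^i\tau_i^{1/2},$$

so the last series diverges.

For $j\ge j_0$ split $S_j$ into $4^{j-j_0}$ pieces of equal $p$-mass, and number all pieces consecutively. If the $i$-th piece comes from $S_j$, then $i\le2\cdot4^{j-j_0}$. Its volume is at most $\exp(-4^j)\le\lambda_k(B_i)$. We may therefore move it, together with the values of $p$ on it, into $B_i$ by a map which is one-to-one modulo null sets and preserves Lebesgue measure. Move the rest of $\{p>0\}$ in the same way into a half-space missing all the sets $C-v_e$.

This produces a law $\mu$ whose density is equimeasurable with $p$ and for which

$$\sum_i\mu(B_i)^{1/2}=\sum_{j\ge j_0}2^{j-j_0}\tau_j^{1/2}=\infty .$$

We conclude as for discrete laws in [5]. By (5.3), $G_\mu(C-v_e)=\sum_ie_iG_\mu(B_i)$ almost surely. Hence

$$2\,\mathrm E\sup_e|G_\mu(C-v_e)|\ge\sum_i\mathrm E|G_\mu(B_i)|=\infty .$$

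A bounded Gaussian process on a countable set has an integrable supremum. So $\mathscr T(C)$ is not a $\mu$-Donsker class.

For the last assertion of the theorem, take a density with $\int_{\{\log p>t^2\}}p\,d\lambda_k=(t\log t)^{-2}$ for large $t$. $\square$

(5.4) Remarks. (a) Rotations cannot be added in (3.3). Let $\mu$ be uniform on the unit sphere and let $N$ be a closed nowhere dense subset of the sphere with $\mu(N)>0$. The body $\operatorname{Co}(N\cup B(0,1/2))$ meets the sphere exactly in $N$. Every finite subset of the sphere is missed by some rotation of $N$, so the rotated bodies are not a Glivenko-Cantelli class.

(b) Smoothness cannot replace convexity. Let $\mu$ be uniform on a cube in a hyperplane. A compact domain with $C^\infty$ boundary can meet that hyperplane in a nowhere dense set of positive mass in the interior of the cube. Any finite sample is then missed by a small translate parallel to the hyperplane.

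(c) Theorem (4.1) decides the Glivenko-Cantelli question for each individual law. For the Donsker property, our conditions are exact in terms of the growth of $\mu$ on balls and of the distribution function of a density, in the sense of (5.1) and (5.2). We do not claim that $(**)$ is necessary for an individual law, and we have not determined the best exponent in (3.3).
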